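# Memoryless Dynamic Matching in the Vertex Partition Model: Excluding Augmenting Paths of Length Five, but Not Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic matching when the $n$ vertices of a graph are partitioned among $k$ players, whose links carry $O(\beta\log n)$ bits per round and whose local computation is unrestricted. An algorithm is *memoryless* if only the graph and the matching survive from one edge update to the next. Robinson and Zhu gave a memoryless algorithm that excludes augmenting paths of length at most 3. We ask how long the excluded paths can be before one might as well collect the entire graph after every update. With $m$ a known upper bound on the number of edges, we prove the following:

- A deterministic memoryless algorithm excludes augmenting paths of length at most 5 in general graphs, with an amortized update time of $O(\lceil \frac{m^{4/5}\log n}{\beta k}\rceil)$ rounds. It hides a data structure in its choice of matching.
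- For $m\le n/k$, excluding length at most 7 takes $\Omega(\frac{m}{\beta k\log n})$ amortized rounds, even for randomized memoryless algorithms. Collecting the graph is optimal here up to a logarithmic factor.
- For $m\le n/k$ and $k\ge3$, an adaptive adversary forces the same lower bound already at length 5 on every memoryless Las Vegas algorithm that is *output-stable*, meaning that it keeps its matching whenever an insertion leaves it valid.

## 1 Introduction

Systems in the style of Pregel [10] divide the vertices of a large graph among a few machines, each of which stores the edges incident to its own vertices. When the graph changes, the machines should adapt their solution without exchanging the graph again. The usual way to do so is to keep auxiliary data structures next to the solution.

Robinson and Zhu [13] showed that this is not always necessary. Their algorithm stores nothing but the graph and the matching, and yet it quickly restores a maximal matching without augmenting paths of length 3. Excluding longer paths gives better matchings, which suggests the following question:

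> *How long can the excluded augmenting paths be, if the players remember only their input and their output?*

We show that the answer is five, and that it drops to three for algorithms that leave a valid matching alone.

### 1.1 The $k$-Clique Message Passing Model

We use the model of [9, 13]. There are $k\ge2$ players $P_1,\dots,P_k$, every two of which share a link. In a synchronous round, a player performs arbitrary local computation, possibly with private coins, and sends $O(\beta\log n)$ bits over each link. A *word* consists of $O(\log n)$ bits.

The $n$ vertices have IDs from a known range of size $n^{O(1)}$. An adversary assigns them to the players, at most $O(\frac nk\log n)$ to each. The *host* of a vertex knows the vertex's neighbors and their hosts, and it outputs the matched edge at that vertex, if there is one.

### 1.2 Dynamic Updates

The graph $G$ is initially empty. Each update inserts or deletes one edge and is revealed to the hosts of its endpoints. An *adaptive* adversary sees the states of the players before choosing an update. Throughout, $m\le n^2$ is a known upper bound on the number of edges present at any time. An algorithm has *amortized update time* $T$ if the first $U$ updates take at most $UT$ rounds, for every $U$.

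A vertex is *free* if it is unmatched. For odd $L$, we call a matching *$L$-free* if it has no augmenting path with at most $L$ edges.

**Lemma 1** ([4]). *A $(2j-1)$-free matching has at least $\frac{j}{j+1}$ times the size of a maximum matching.*

An algorithm is *memoryless* if each player retains only its input and output between updates. In particular, it cannot count updates. Working memory during an update is unrestricted. An algorithm for $L$-free matchings is *output-stable* if it does not change the matching after an insertion that leaves the matching $L$-free. This notion was introduced for $L=3$ in [14].

### 1.3 Contributions and Technical Challenges

Every graph problem has a memoryless algorithm with update time $O(\lceil m/\beta k\rceil)$, which broadcasts all edges. For $L=3$, the algorithm of [13] takes $O(\lceil\sqrt m/\beta k\rceil)$ rounds in expectation. We obtain a bound sublinear in $m$ for the next length.

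**Result 1** (informal). *A deterministic memoryless algorithm maintains a 5-free matching, and hence a maximal $\frac34$-approximate matching, in $O(\lceil \frac{m^{4/5}\log n}{\beta k}\rceil)$ amortized rounds.*

The obstacle is a vertex $u$ of very high degree whose mate acquires a free neighbor. We must then decide whether some other neighbor of $u$ also has a mate with a free neighbor, which is an instance of set disjointness. A few counters per high-degree vertex would give the answer, but there is no place to keep them.

Our algorithm rests on a dichotomy. Consider the alternating paths of length two that start at a free vertex and have only low-degree vertices. If there are few, the counters can be recomputed cheaply. If there are many, each can be flipped without changing the size of the matching, and we use this freedom to write the counters into the matching itself.

This raises two difficulties. First, flipping changes the very counters that we want to write, so we need a matching whose hash value equals its own counters. Second, the flips may create short augmenting paths, and checking for them can require scanning $\Omega(m)$ edges. We choose the flips so that a potential function pays for these scans.

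The encoding cannot be pushed further, and output-stable algorithms cannot match its performance.

**Result 2** (informal). *Let $m\le n/k$. Every randomized memoryless algorithm for 7-free matchings needs $\Omega(\frac{m}{\beta k\log n})$ amortized rounds. Allowing $s$ extra bits of memory in total reduces this bound by a factor of only $O(s+1)$.*

**Result 3** (informal). *Let $m\le n/k$ and $k\ge3$. Every output-stable memoryless Las Vegas algorithm for 5-free matchings needs $\Omega(\frac{m}{\beta k\log n})$ amortized rounds against an adaptive adversary.*

The table summarizes the bounds for memoryless Las Vegas algorithms when $m\le n/k$ and $k\geq 3$. An entry $x$ stands for $x/\beta k$ amortized rounds, ignoring rounding and a factor of $\log n$.

| Excluded lengths | Unrestricted | Output-stable |
|---|---|---|
| at most 3 | $O(\sqrt m)$ [13] | $O(\sqrt m)$ [13, 14] |
| at most 5 | $O(m^{4/5})$ | $\Theta(m)$ |
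| at most $L$, for any $L\ge7$ | $\Theta(m)$ | $\Theta(m)$ |

If in addition $\beta k\log n=m^{o(1)}$, then update time $m^{1-\Omega(1)}$ is possible exactly for $L\le5$, and with output-stability exactly for $L\le3$.

Result 1 concerns sparse graphs. Broadcasting the mate and two free neighbors of every vertex reveals any augmenting path of length at most 5, which gives $O(\lceil n/\beta k\rceil)$ amortized rounds. We improve on this when $m$ is below roughly $n^{5/4}$. Our algorithm uses exhaustive local search, as the model permits. We do not know whether the exponent $4/5$ is optimal, or whether the bound can be made worst-case. The lower bounds apply to excluding augmenting paths, and we do not claim them for the approximation ratio alone.

### 1.4 Additional Related Work

The closest work is [13], together with its first version [14]. That version also states a lower bound of $\Omega(\frac{n}{\beta k^2\log n})$ for output-stable memoryless algorithms with $L=3$, by a reduction from set disjointness. The later version omits it, and we do not use it. Li, Robinson and Zhu [9] study maximal matching in this model. They observe that every problem becomes easy if each player stores the whole graph.

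In the centralized setting, Neiman and Solomon [12] maintain a 3-free matching in $O(\sqrt m)$ time. We borrow two of their ideas: replacing a free vertex of high degree by one of low degree, and keeping counters for blocks of a neighbor list. Italiano et al. [5] maintain 3-free matchings in the MPC model. Abboud and Vassilevska Williams [1] give conditional lower bounds for excluding short augmenting paths, and our gadgets use pendant edges in a similar way. Aryanfard et al. [2] recently proved time-space tradeoffs for dynamic connectivity with a read-only graph. Their output is a single bit, which leaves no room for encoding.

Storing information in the choice among equivalent representations is familiar from implicit data structures [11]. Writing a hash value when only the writer knows which positions can be changed goes back to coding for defective memories [8] and is used in wet paper codes [3]. In our setting, the message also depends on the changes made to write it, and those changes have to be verified.

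## 2 Preliminaries

We use two communication primitives.

**Lemma 2** (Spreading [9, Lemma 3.1]). *Any $N$ words, located at arbitrary players, can be broadcast deterministically to all players in $O(\lceil N/\beta k\rceil)$ rounds.*

**Lemma 3** (Aggregation). *Suppose that each player holds a vector of $N$ entries. Fix an associative and commutative operation whose arguments and values take $O(1)$ words. All players can learn the coordinatewise combination of the vectors in $O(\lceil N/\beta k\rceil)$ rounds.*

*Proof.* Make each player responsible for at most $\lceil N/k\rceil$ coordinates. Every player sends its entries to the responsible players, who combine them and broadcast the results. Each link carries $O(\lceil N/k\rceil)$ words. ∎

The operations we need are addition in a prime field and keeping the two smallest IDs.

For the lower bounds, recall that in a two-party protocol with private coins, the inputs that produce a given transcript with positive probability form a rectangle [7]. We also use the strong direct product theorem for set disjointness.

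**Lemma 4** (Klauck [6, Theorem 3]). *There are constants $\alpha,\gamma\in(0,1]$ with the following property. Alice holds $A_1,\dots,A_t\subseteq[N]$ and Bob holds $B_1,\dots,B_t\subseteq[N]$. Any public-coin protocol that uses at most $\gamma tN$ bits to decide, for all $j$, whether $A_j\cap B_j=\emptyset$ has worst-case success probability at most $2^{-\alpha t}$.*

## 3 A Memoryless Algorithm for 5-Free Matchings

In this section, we prove Result 1.

**Theorem 1.** *There is a deterministic memoryless $k$-clique algorithm that, given an upper bound $m$ on the number of edges, maintains a 5-free matching in a general graph under single-edge insertions and deletions. Its amortized update time is $O(\lceil\frac{m^{4/5}\log n}{\beta k}\rceil)$ rounds.*

### 3.1 Description and Analysis of the Algorithm

We set
$$D=\lceil m^{1/5}\rceil,\qquad \Delta=D^3,\qquad Q=D^4\lceil\log n\rceil .$$
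A *step* consists of $O(\lceil Q/\beta k\rceil)$ rounds, which is enough for a constant number of broadcasts and aggregations of $O(Q)$ words. All choices are made by fixed rules, so the players agree on them.

A vertex is *light* if its degree is at most $D$, and *heavy* otherwise. It is a *hub* if its degree exceeds $\Delta$. Since $m\le D^5$, there are at most $2D^4$ heavy vertices and at most $2D^2$ hubs. We can therefore assume that all players know the heavy vertices, with their degrees and mates. The *weight* $w(v)$ is $0$ if $v$ is a hub and $\deg(v)$ otherwise. For a set $X$, let $w(X)=\sum_{v\in X}w(v)$.

Let $M$ be the current matching, and write $\bar v$ for the mate of a matched vertex $v$. Define
$$F(v)=\begin{cases}\text{the set of light free neighbors of }\bar v&\text{if }v\text{ is matched},\\ \{v\}&\text{if }v\text{ is free and light},\\ \emptyset&\text{if }v\text{ is free and heavy.}\end{cases}$$
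A *bridge* is an unmatched edge $\{u,v\}$ for which there are distinct vertices $y\in F(u)$ and $z\in F(v)$.

**Lemma 5.** *There is a bridge if and only if there is an augmenting path of length at most 5 whose two endpoints are light.*

*Proof.* A bridge yields the path $(y,\bar u,u,v,\bar v,z)$, where we omit $y,\bar u$ if $u$ is free and omit $\bar v,z$ if $v$ is free. Conversely, for such a path of length 1 or 5 the middle edge is a bridge, and for length 3 the last edge is. ∎

The *profile* of $v$ consists of its degree, its mate, and the two smallest elements of $F(v)$, or all of them if there are fewer. The profiles of its endpoints determine whether an edge is a bridge. The players can profile any $O(Q)$ commonly known vertices in one step. The hosts broadcast degrees and mates, and the sets $F(v)$ are then handled by Lemma 3, because the host of a light free vertex knows all its neighbors.

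**The summary.** A vertex $v$ is *marked* if it is light and matched and $F(v)\ne\emptyset$. Sort the neighbors of each hub by ID and cut the list into *blocks* of $\Delta$ vertices, the last of which may be shorter. There are at most $4m/\Delta\le4D^2$ blocks. The *summary* $\sigma(G,M)$ lists the number of marked vertices in each block, with the hubs ordered by ID. We pad it to a string of $b=4D^2\lceil\log_2(\Delta+1)\rceil$ bits.

**Storing the summary.** To *flip* an alternating path is to exchange its matched and unmatched edges. A *cherry* is a path $(y,p,q)$ of three light vertices such that $y$ is free and $\{p,q\}\in M$. We call $y$ its *tip*. Let
$$r=b+\lceil C\log n\rceil=O(D^2\log n)$$
for a sufficiently large constant $C$, and note that $D^2r=O(Q)$. A *group* is a set of $r$ vertex-disjoint cherries. For a subset $\varphi$ of a group, $M_\varphi$ denotes the matching obtained by flipping the cherries in $\varphi$.

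Fix a prime field of size $n^{O(1)}$, and assign distinct nonzero field elements $x_e$ to all pairs $e$ of IDs. The *syndrome* of $M$ is
$$\operatorname{syn}(M)=\Big(\sum_{e\in M}x_e^{\,j}\Big)_{j=1}^{2r}.$$
It can be computed in one step by Lemma 3.

**Lemma 6.** *There is a function $H$ from syndromes to $\{0,1\}^b$ with the following property. For every graph $G$ with at most $m$ edges, every matching $M$, and every group, some subset $\varphi$ of the group satisfies*
$$H(\operatorname{syn}(M_\varphi))=\sigma(G,M_\varphi).\tag{1}$$

*Proof.* Fix $G$, $M$ and the group. For $\varphi\ne\varphi'$, the matchings $M_\varphi$ and $M_{\varphi'}$ differ in at least one and at most $2r$ edges. Any $2r$ or fewer of the vectors $(x_e,x_e^2,\dots,x_e^{2r})$ are linearly independent, by the Vandermonde determinant. Hence the $2^r$ syndromes are distinct.

Choose $H$ uniformly at random. The $2^r$ events (1) are then independent, and each has probability $2^{-b}$. All of them fail with probability at most $\exp(-2^{r-b})\le\exp(-n^C)$. The graph, the matching and the group are described by $O(m)$ IDs, so there are $2^{O(m\log n)}$ choices for them. As $m\le n^2$, a union bound completes the proof. ∎

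The players use the lexicographically first such $H$. It depends only on the parameters of the model and on $m$, so it does not have to be stored.

We call $(G,M)$ *rich* if it has more than $3D^2r$ cherries, and *poor* otherwise. The algorithm maintains the following invariant, which holds for the empty graph.

**Invariant.** *Between updates, $M$ is 5-free. If $(G,M)$ is rich, then $H(\operatorname{syn}(M))=\sigma(G,M)$.*

An update is processed in three phases, which read the summary, repair the matching, and write the summary back. During an update, all players know a set $X$ of vertices that remain to be scanned. We only ever put vertices of positive weight into $X$, and we maintain that

$$\text{every bridge has an endpoint that is a hub or belongs to }X.\tag{2}$$

The analysis uses the potential
$$\Psi=\sum_v w(v)\cdot\min\{2,|F(v)|\},$$
which lies between $0$ and four times the current number of edges.

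#### Phase 1: Reading

The updated edge is announced, and the players first work on the graph and matching as they were before the update.

**Lemma 7.** *If $M$ is maximal, then in one step the players can decide whether $(G,M)$ is rich, and can learn all cherries if it is poor and $3D^2r$ cherries if it is rich. If the invariant holds, they can learn $\sigma(G,M)$ in one more step.*

*Proof.* By maximality, every neighbor $p$ of a free vertex $y$ is matched. The host of $y$ knows the heavy vertices and their mates, so it can tell whether $(y,p,\bar p)$ is a cherry. The players exchange their cherry counts, broadcast up to $3D^2r$ of the pairs $(y,p)$, and obtain the mates $\bar p$ by profiling.

In a rich state, the summary is $H(\operatorname{syn}(M))$. In a poor state, observe that a marked vertex is either the mate of a heavy vertex or the last vertex of a cherry. Profiling these $O(Q)$ candidates reveals all marked vertices. The hosts of the hubs then count them and broadcast the counters. ∎

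A *small change* is either an update by the adversary, including the removal of a deleted edge from $M$, or the flip of an alternating path with at most five edges. Let $Z$ be the set of endpoints of the edges involved. A vertex is *affected* if it belongs to $Z$, is the mate of a vertex in $Z$, or is the mate of a neighbor of some $z\in Z$ that is light before or after the change.

**Lemma 8.** *A small change affects $O(D)$ vertices, of total weight $O(Q)$, and changes $\Psi$ by $O(Q)$. Adding the affected vertices of positive weight to $X$ preserves (2). The players can find these vertices and update the summary in one step.*

*Proof.* We have $|Z|\le6$, and a vertex that is light before or after the change has at most $D+1$ neighbors in either graph. Thus $O(D)$ vertices are affected, and they can be found by broadcasting these neighbors and their mates.

An unaffected vertex $v$ keeps its degree, its mate, its incident edges and the set $F(v)$. Hence every new bridge has an affected endpoint. Moreover, only affected vertices can change their mark or their contribution to $\Psi$. Each has weight at most $\Delta$, and $D\Delta\le Q$.

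To update the summary, we profile the affected vertices before and after the change, and the hosts of the hubs adjust their counters. An edge update at a hub also moves $O(1)$ vertices into or out of each of its blocks, and we profile these $O(D^2)$ vertices too. If an endpoint becomes a hub, we profile its $\Delta+1$ neighbors. Finally, the new counters are broadcast. ∎

In Phase 1, the players obtain the old summary by Lemma 7 and set $X=\emptyset$. Condition (2) holds because the old matching has no bridge. They then apply Lemma 8 to the adversary's update.

#### Phase 2: Repairing

A *heavy path* is an alternating path of length at most 5 that starts at a heavy free vertex and either is augmenting, or has even length and ends at a light vertex. Flipping a heavy path of even length reduces the number of heavy free vertices by one.

**Lemma 9.** *In one step, the players can find a heavy path or conclude that there is none.*

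*Proof.* A heavy path is a prefix of a sequence $(z,p,\bar p,v,\bar v,y)$, where $z$ is heavy and free. Heavy paths of length 1 or 2 are detected by the host of $p$.

Suppose that there are none. Then every neighbor $p$ of a heavy free vertex has a heavy mate $\bar p$, so there are $O(Q)$ such vertices $p$. Their hosts broadcast each of them with up to two of its heavy free neighbors. By Lemma 3, the players also learn up to two free neighbors of every heavy vertex. These lists reveal a heavy path of length 3 if there is one. A heavy path of length 4 is detected by the host of $v$, which knows whether $v$ is adjacent to one of the vertices $\bar p$ and whether $\bar v$ is light.

If there is no heavy path of length 4, then $\bar v$ is heavy in every heavy path of length 5. The host of $\bar p$ knows the edge $\{\bar p,v\}$ and the lists for $p$ and $\bar v$. Two entries per list suffice to decide whether $z$ and $y$ can be chosen distinct. ∎

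The next lemma is the only place where we need the summary.

**Lemma 10.** *Given $\sigma(G,M)$, in one step the players can find a bridge incident to a hub or conclude that there is none.*

*Proof.* Profile all heavy vertices and their mates. This reveals any bridge between a hub and a heavy vertex. Now consider a hub $u$ with $F(u)\ne\emptyset$, which must be matched. Its light free neighbors form the set $F(\bar u)$, so the profiles also reveal any bridge from $u$ to a light free vertex. Every other bridge at $u$ leads to a marked vertex.

Call a marked neighbor $v$ of $u$ an *exception* if $\{u,v\}$ is not a bridge. This happens only if $v=\bar u$ or if $F(u)=F(v)=\{y\}$ for some $y$. In the second case, $v$ is the mate of a neighbor of the light vertex $y$. Each hub therefore has at most $D+1$ candidates for exceptions, and we list and profile all $O(D^3)$ of them.

The host of $u$ can now count the exceptions in each block of $u$. A block contains the other endpoint of a bridge to a marked vertex exactly if its counter exceeds its number of exceptions. If there is such a block, we choose one, then broadcast and profile its at most $\Delta$ vertices. ∎

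Phase 2 repeats the following iteration, applying Lemma 8 after each flip.

1. If there is a heavy path, flip it.
2. Otherwise, if some hub is incident to a bridge, flip the corresponding augmenting path.
3. Otherwise, if $X=\emptyset$, end the phase.
4. Otherwise, choose $X'\subseteq X$ with $\min\{w(X),Q\}\le w(X')\le2Q$, which is possible since all weights are at most $Q$. Broadcast the neighbor lists of $X'$, and profile $X'$ and its neighbors. If some bridge is incident to $X'$, flip the corresponding augmenting path. If not, remove $X'$ from $X$.

**Lemma 11.** *Suppose that Phase 2 starts with a set $X$ satisfying (2) and flips $f$ paths. Then it takes $O(1+f+w(X)/Q)$ steps and ends with a 5-free matching.*

*Proof.* Each iteration takes one step and preserves (2). The flips add total weight $O(fQ)$ to $X$. An iteration without a flip ends the phase, removes weight at least $Q$ from $X$, or empties $X$. In the last case, the next iteration flips a path or ends the phase. This proves the time bound.

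At the end there is no heavy path, and by (2) there is no bridge. Lemma 5 then shows that $M$ is 5-free. ∎

#### Phase 3: Writing

At this point $M$ is 5-free and $X$ is empty. The players apply Lemma 7. If the state is poor, the invariant holds and the update is complete. Otherwise they perform a *write*, which we describe next.

The players know $3D^2r$ cherries. A cherry intersects at most $3D$ cherries, including itself: at most $D$ have the same tip, and at most $2D$ use the same matched edge. Greedy selection therefore gives $Dr$ disjoint cherries, which we split into $D$ groups.

A vertex $v$ is *fragile* for a group if $F(v)$ contains a tip of that group and fewer than two tips of the other groups. If $F(v)$ contains tips of three different groups, then $v$ is fragile for none. Hence every vertex is fragile for at most two groups. The total weight is at most $2m$, so for some group the fragile vertices have weight at most $4m/D\le4D^4$. We select such a group, and let $Z$ be the set of its $3r$ vertices.

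The players flip a subset $\varphi$ of this group that satisfies (1). A vertex $v\notin Z$ is *exposed* if $|F(v)|\le1$ before the write and $F(v)$ gains an element. The players let $X$ consist of the vertices of positive weight that are exposed or belong to $Z$.

**Lemma 12.** *A write takes one step. Afterwards, the players know the new summary, condition (2) holds, and*
$$w(X)\le\Psi_{\mathrm{after}}-\Psi_{\mathrm{before}}+O(Q).\tag{3}$$

*Proof.* *Running time.* To select the group, we broadcast the neighbor lists of all $Dr$ tips, and profile these neighbors and their mates. This takes $O(D^2r)$ words and determines the fragile vertices of every group, with their weights.

To find $\varphi$, let $Y$ consist of $Z$ and the mates of the neighbors of $Z$, so that $|Y|=O(Dr)$. For every choice of $\varphi$, the set $F(v)$ can change only if $v\in Y$. The players learn:

- all edges incident to $Z$, and the profiles of the vertices in $Y$;
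- for every vertex in or adjacent to $Z$, whether it has a light free neighbor outside $Z$;
- all edges between a light vertex of $Y$ and a hub, each with its block number.

These are $O(D^2r)$ words. The first two items determine which vertices of $Y$ are marked in $M_\varphi$ and which are exposed, for every $\varphi$. With the third item and the current summary, they determine $\sigma(G,M_\varphi)$. The players obtain $\operatorname{syn}(M_\varphi)$ from $\operatorname{syn}(M)$, so they can search locally for a solution of (1). One exists by Lemma 6.

*Condition (2).* Suppose that $\{u,v\}$ is a bridge after the write, and that neither endpoint is exposed or in $Z$. This edge was already unmatched before the write. For each endpoint, the old set $F(\cdot)$ either contains the new one or has at least two elements. In every combination of these cases, the two old sets have distinct representatives. So $\{u,v\}$ was a bridge before the write, although $M$ was 5-free.

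*Inequality (3).* Let $K$ consist of $Z$ and the vertices fragile for the selected group. Then $w(K)\le3rD+4D^4=O(Q)$. For $v\notin K$, the set $F(v)$ can lose only tips of the selected group, and there are two cases.

- If $F(v)$ contains such a tip, it also contains two tips of other groups, which remain free. Then $v$ is not exposed, and its contribution to $\Psi$ does not change.
- Otherwise $F(v)$ loses nothing. The contribution of $v$ does not decrease, and it increases by at least $w(v)$ if $v$ is exposed.

The contribution of $K$ decreases by at most $2w(K)$. Therefore
$$\Psi_{\mathrm{after}}-\Psi_{\mathrm{before}}\ge w(X\setminus K)-2w(K)\ge w(X)-3w(K).\qquad∎$$

After a write, the players run Phase 2 again. If it flips no path, then the matching is 5-free and still satisfies (1). The invariant holds, and the update is complete. If it does flip a path, they return to the start of Phase 3.

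### 3.2 The Amortized Update Time

Consider any portion of the execution that starts with the empty graph and involves $U$ updates. We first count the paths flipped in Phase 2.

An augmentation increases $|M|$ by one, and only a deletion can decrease $|M|$, by at most one. Since $|M|$ never exceeds the number of insertions, there are at most $U$ augmentations.

Flipping a heavy path of even length decreases the number of heavy free vertices. This number increases by at most two per update, and no augmentation or write increases it. So there are at most $2U$ such flips.

Every write other than the first one of an update is preceded by a run of Phase 2 that flips a path. Hence there are at most $4U$ writes, $O(U)$ small changes, and $O(U)$ runs of each phase.

It remains to sum the weights $w(X)$ with which Phase 2 is started. After Phase 1, this weight is $O(Q)$ by Lemma 8. For the writes, we add up (3). The potential starts at $0$, never exceeds $4U$, and otherwise changes only in small changes, by $O(Q)$ each. The sum of $\Psi_{\mathrm{after}}-\Psi_{\mathrm{before}}$ over all writes is therefore $O(UQ)$.

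By Lemmas 7, 8, 11 and 12, the algorithm takes $O(U)$ steps in total. In particular, every update terminates. Since $Q=O(m^{4/5}\log n)$, and since the players need only $G$ and $M$ at the start of an update, this completes the proof of Theorem 1. ∎

## 4 Lower Bounds

In both constructions, each player hosts at most $m\le n/k$ vertices of the gadgets. All other vertices stay isolated and are distributed so that the partition is balanced.

### 4.1 The Lower Bound for 7-Free Matchings

We use a graph with only one valid matching, so that the output carries no information. For this bound we allow the players to keep $s\ge0$ additional bits in total between updates. Memoryless algorithms are the case $s=0$.

**Theorem 2.** *There is a constant $C_0$ such that the following holds whenever $C_0(s+1)\le m\le n/k$. Consider a randomized algorithm that keeps $s$ additional bits. Suppose that on every fixed sequence of $U$ updates on bipartite graphs with at most $m$ edges, with probability at least $9/10$, all its outputs are 7-free and it uses at most $UT$ rounds. Then*
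$$T=\Omega\Big(\frac{m}{(s+1)\,\beta k\log n}\Big).$$

By Markov's inequality, the theorem also covers the expected amortized time of Las Vegas algorithms. It applies to every $L\ge7$ and to maximum matchings, since all of these are 7-free.

For $A,B\subseteq[N]$, define a bipartite *gadget* as follows. Player $P_1$ hosts $a,a',u_1,\dots,u_N$, and $P_2$ hosts $z,z',v_1,\dots,v_N$. The edges are

- $\{a,a'\}$, $\{z,z'\}$, and $\{u_i,v_i\}$ for all $i$;
- $\{a,u_i\}$ for $i\in A$, and $\{v_i,z\}$ for $i\in B$.

**Lemma 13.** *The gadget has exactly one 7-free matching, and this matching does not depend on $A$ or $B$. After $\{a,a'\}$ and $\{z,z'\}$ are deleted, every 7-free matching has size $N$ if $A\cap B=\emptyset$, and size $N+1$ otherwise.*

*Proof.* Removing $a$ and $z$ leaves components with at most two vertices. A simple path therefore has at most eight vertices, and every 7-free matching is maximum, before and after the deletions. The edges in the first item form the only perfect matching of the gadget.

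After the deletions, $2N+2$ vertices can be matched at most. If $i\in A\cap B$, the path $(a,u_i,v_i,z)$ augments the matching $\{\{u_j,v_j\}:j\in[N]\}$ to size $N+1$. If $A\cap B=\emptyset$, then $\{u_i:i\in A\}\cup\{v_i:i\notin A\}$ is a vertex cover of size $N$. ∎

**Proof of Theorem 2.** Let $\alpha,\gamma$ be as in Lemma 4, and set $t=\lceil(s+1)/\alpha\rceil$ and $N=\lfloor m/4t\rfloor$. Given $t$ instances $(A_j,B_j)$, take one gadget for each. The resulting graph has at most $m$ edges.

A *sweep* deletes the edges $\{a,a'\}$ and $\{z,z'\}$ of all gadgets one by one, and then reinserts them. Consider the sequence that builds the graph and then performs $m$ sweeps. It has at most $5tm$ updates. Call a sweep *good* if it starts from the perfect matching, has only 7-free outputs, and takes at most $50tT$ rounds.

With probability at least $9/10$, all outputs are 7-free and the whole sequence takes at most $5tmT$ rounds. In that event, every sweep starts from the perfect matching by Lemma 13, and at least $9/10$ of the sweeps are good. So the expected fraction of good sweeps is at least $0.81$.

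Given that a sweep starts from the perfect matching, the probability that it is good depends on the past only through the $s$ stored bits. Hence, for some value of these bits, which may depend on the instances, this probability is at least $0.81$.

Alice and Bob guess the $s$ bits with public coins. Alice simulates $P_1$, and Bob simulates all other players. They can set up the graph and its perfect matching without communication. They simulate the deletions of one sweep, aborting after $50tT$ rounds. Alice then sends the number of her matched vertices in each gadget, and Bob announces the $t$ answers given by Lemma 13.

This protocol uses $O(tT\beta k\log n+t\log N)$ bits, including those needed to agree on when each update ends. On every input, it succeeds with probability at least
$$0.81\cdot2^{-s}>2^{-s-1}\ge2^{-\alpha t}.$$
By Lemma 4, it must use more than $\gamma tN$ bits. For large $C_0$ the term $t\log N$ is negligible, and we obtain $T=\Omega(N/(\beta k\log n))$ with $N=\Theta(m/(s+1))$. ∎

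### 4.2 The Lower Bound for Output-Stable Algorithms

The hard graphs for $L=5$ have many valid matchings, and an output-stable algorithm may still move between them after a deletion. To obtain an amortized bound, we show that there is a single graph on which *every* valid matching is followed by some expensive update.

**Theorem 3.** *Let $k\ge3$, and let $m\le n/k$ be sufficiently large. Consider an output-stable memoryless Las Vegas algorithm that maintains a 5-free matching. An adaptive adversary can force it to spend $\Omega(\frac{m}{\beta k\log n})$ rounds per update on average, over a sequence of $\Theta(m)$ updates in which the graph is always a forest with at most $m$ edges.*

Let $N$ be the largest multiple of 5 with $3N+3\le m$. Player $P_1$ hosts $a_1,b_1,c_1,u_1,\dots,u_N$, player $P_2$ hosts $a_2,b_2,c_2,v_1,\dots,v_N$, and $P_3$ hosts $p_1,\dots,p_N$. The edges $\{a_1,b_1\}$ and $\{a_2,b_2\}$ are always present. A *pattern* is a partition of $[N]$ into five sets of size $N/5$, which determine the remaining edges:

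| Set containing $i$ | Edges |
|---|---|
| $O_1$ | $\{u_i,p_i\}$ |
| $S_1$ | $\{u_i,p_i\}$ and $\{a_1,u_i\}$ |
| $O_2$ | $\{v_i,p_i\}$ |
| $S_2$ | $\{v_i,p_i\}$ and $\{a_2,v_i\}$ |
| $W$ | $\{u_i,p_i\}$ and $\{v_i,p_i\}$ |

This graph is a forest whose paths have at most four edges, so its 5-free matchings are maximum. The components of $a_1$ and $a_2$ have unique perfect matchings. The only freedom is therefore a partition $W=W_1\cup W_2$, where $p_i$ is matched to $u_i$ for $i\in W_1$ and to $v_i$ for $i\in W_2$.

A *probe* chooses $j\in\{1,2\}$ with $|W_j|\ge|W|/2$, inserts $\{b_j,c_j\}$, and then deletes it. Call a pattern *$R$-weak* if, for some 5-free matching and some such $j$, the algorithm has a positive probability of handling this insertion within $R$ rounds.

**Lemma 14.** *The number of $R$-weak patterns is at most $4.8^N\cdot2^{O(R\beta k\log n+\log N)}$.*

*Proof.* By symmetry, it suffices to count the patterns that are weak with $j=1$. Given a pattern and a partition of $W$, let $I=O_1\cup S_1\cup W_1$, and call $\kappa=(I,W_2,S_2,O_2)$ the *outline*.

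Fix an outline. For arbitrary $A,B\subseteq I$, let $G(A,B)$ be the forest that has $\{a_1,b_1\}$, $\{a_2,b_2\}$, the edges given by the table for $i\notin I$, and the following edges:
$$\{u_i,p_i\}\ (i\in I),\qquad\{a_1,u_i\}\ (i\in A),\qquad\{v_i,p_i\}\ (i\in B).$$
Let $M_\kappa$ consist of $\{a_1,b_1\}$, $\{a_2,b_2\}$, the edges $\{u_i,p_i\}$ for $i\in I$, and the edges $\{v_i,p_i\}$ for $i\notin I$. The actual state is $(G(S_1,W_1),M_\kappa)$. In the state $(G(A,B),M_\kappa)$, the knowledge of $P_1$ depends only on $A$, and that of the other players only on $B$.

The algorithm must be correct from each of these states, because each can be reached from the empty graph. Insert the edges of $M_\kappa$ first, so that maximality forces the output to be $M_\kappa$. Then insert the other edges. The vertex cover $\{a_1,a_2,p_1,\dots,p_N\}$ shows that $M_\kappa$ remains maximum, so an output-stable algorithm keeps it.

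Now insert $\{b_1,c_1\}$ into $G(A,B)$. All paths in the resulting forest have at most six edges, so the output is a maximum matching. If $i\in A\cap B$, the path $(c_1,b_1,a_1,u_i,p_i,v_i)$ augments $M_\kappa$, and the output has size at least $N+3$. If $A\cap B=\emptyset$, the output has size $N+2$, as
$$\{b_1,a_2\}\cup\{u_i:i\in A\}\cup\{p_i:i\notin A\}$$
is a vertex cover.

Define the *transcript* as the messages on the links of $P_1$, the halting times of the two sides, and the number of matched vertices on each side. Executions of at most $R$ rounds have $2^{O(R\beta k\log n+\log N)}$ transcripts. Fix one, $\pi$, that reports size $N+2$. For a fixed outline $\kappa$, the pairs $(A,B)$ that can produce $\pi$ form a rectangle, and all of them are disjoint because the algorithm never errs. Let $J_\kappa$ be the union of the sets $A$ in this rectangle. Every actual state with outline $\kappa$ that can produce $\pi$ then satisfies
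$$S_1\subseteq J_\kappa\qquad\text{and}\qquad W_1\cap J_\kappa=\emptyset.\tag{4}$$

We count these states by giving each partition of $[N]$ into $O_1,S_1,W_1,W_2,S_2,O_2$ the value $2^{|S_1|+|W_1|-|W_2|}$. For a fixed outline, condition (4) leaves two options for each $i\in I$. It lies either in $O_1$, contributing a factor 1, or in a prescribed one of $S_1$ and $W_1$, contributing a factor 2. The partitions with this outline that satisfy (4) thus have total value $3^{|I|}2^{-|W_2|}$. Summing over all outlines gives at most
$$\big(3+\tfrac12+1+1\big)^N=5.5^N.$$

A state that comes from a pattern and has $|W_1|\ge|W_2|$ has value at least $2^{N/5}$. Hence at most $(5.5/2^{1/5})^N<4.8^N$ of these states can produce $\pi$. Summing over $\pi$ proves the lemma. ∎

**Proof of Theorem 3.** There are at least $5^N/(N+1)^4$ patterns. Let $R=\lfloor\varepsilon N/(\beta k\log n)\rfloor$ for a sufficiently small constant $\varepsilon>0$. By Lemma 14, some pattern is not $R$-weak.

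The adversary builds the graph of this pattern with at most $2N+2$ insertions and then performs $N$ probes. Each probe restores the graph. Whichever 5-free matching the algorithm holds when a probe begins, the insertion takes at least $R+1$ rounds. The $\Theta(N)$ updates therefore take $\Omega(N^2/(\beta k\log n))$ rounds in total, and $N=\Theta(m)$. ∎
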